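# Exact Local Minimax Decision Loss and Optimal Budget Allocation for Smooth Problems with Continuous Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how to spend $T$ simulation runs to learn the best of finitely many decisions at every context in $[0,1]^d$, $d\ge2$, under normal noise of unknown, context-dependent variance. We assume that the means are $C^1$ with $m\ge2$ square-integrable derivatives, that optimal decisions cross transversally, and that the context density is known and supported in the interior. Over shrinking Sobolev neighborhoods of an instance, the smallest worst-case expected opportunity cost is asymptotically $R^*T^{-(2m-1)/(2m+d-2)}$, with $R^*$ in closed form. The only limiting allocation that can attain this value lives on the surface where two decisions tie, and we give its density. For each $\varepsilon>0$, one procedure comes within a factor $1+\varepsilon$ of $R^*$ without knowing the surface, the variances, the smoothness or the Sobolev radius. Rules with bounded sampling densities, including CONE, are slower by a power of $T$.

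## 1. Introduction

A prescriptive rule assigns a decision to each context before the context is known. When performance can be observed only through a noisy simulator, the rule must be trained offline from a limited number of runs (Hong and Jiang 2019). Its quality is its decision loss averaged over contexts. How small can this total loss be after $T$ runs, and where should the runs be placed?

Jin et al. (2023) posed this problem for finitely many decisions, continuous contexts and heteroscedastic noise. They bound the loss by $\exp(-cT^{1/(1+\xi)})$, for a tuning constant $\xi>0$, on compact sets that avoid the *multi-optimum* (MO) contexts, where the best decision is not unique. Their procedure, CONE, is derived by optimizing that bound. They note that the MO contexts prevent a rate bound for the total loss. With continuous means on a cube, however, MO contexts exist whenever the best decision depends on the context.

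This study solves the problem with the MO contexts included. The loss is opportunity cost, the criterion is local asymptotic minimaxity, and the means have $m\ge2$ derivatives and cross transversally. The optimal budget lies entirely on the MO set. Where decisions $x$ and $x'$ tie, its density per unit area is proportional to
$$\sigma_x(y)\left(\frac{p(y)}{|\nabla f_x(y)-\nabla f_{x'}(y)|}\right)^{\frac12+\frac{d-1}{4m-2}} .$$
Here $f_x$ is the mean performance, $\sigma_x$ is the noise standard deviation and $p$ is the context density.

### 1.1. Challenges from multi-optimum contexts and heteroscedastic noise

The MO set is a surface of volume zero, so the optimal allocation has no density on the context space. The surface is unknown, may be curved, and may have junctions. It must be located while it is being sampled, without a first-order waste of budget.

Noise levels and slopes also vary along the surface, so its parts compete for runs. The exponent in the allocation depends on $m$, which is unknown. Substituting estimates of $f$ and $\sigma$ into the formula is therefore not enough.

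### 1.2. Budget allocation over continuous contexts

Three streams of literature are relevant.

The first is contextual ranking and selection. For finite contexts and linear models, allocations have been derived by maximizing a large deviations rate (Du et al. 2024, following Glynn and Juneja 2004). For finite contexts, Shahverdikondori et al. (2026) show that shares proportional to $p^{2/3}$ give the minimax weighted regret up to constants. Continuous contexts have been treated with linear models (Shen et al. 2021) and Gaussian processes (Pearce and Branke 2018, Ding et al. 2022, Li et al. 2023). These works give selection guarantees, sampling policies, consistency or upper bounds on rates.

The second is active learning, which contains the closest results. For a decision boundary that is the graph of a Hölder function of order $\alpha$ and is crossed linearly, Castro and Nowak (2008) obtain the rate $T^{-2\alpha/(2\alpha+d-1)}$ up to logarithms. Locatelli et al. (2018) attain it up to logarithms without knowing $\alpha$. Minsker (2012) treats smooth regression functions. Our exponent is the boundary exponent with $\alpha=m-\frac12$, and we borrow the idea of searching along lines that cross the boundary. Surface-integral expansions of excess risk are known for particular classifiers (Samworth 2012). Designs that optimize classification risk have been studied in parametric models (Setoudehtazangi and McLachlan 2026).

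The third is sharp nonparametric estimation. Pinsker (1980) found the exact minimax quadratic risk over ellipsoids, and Golubev (1991) developed local lower bounds. Efromovich (2007) treats sequential design for estimating a heteroscedastic regression function. We use Pinsker's filter and prior, blockwise shrinkage (Efromovich and Pinsker 1984, Cavalier and Tsybakov 2001), and Newton-type stochastic root finding (Lai and Robbins 1979).

### 1.3. Gaps and Contributions

These results do not identify the best constant in the total decision loss of a nonparametric problem with sequential sampling. Rates alone cannot single out an allocation, because changing shares by bounded factors leaves the rate unchanged. Under Assumptions 1–3 below, this paper makes three contributions.

1. It gives an explicit lower bound $R^*$ on the local minimax constant, valid for every sequential procedure (Theorem 1).
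2. It shows that only one limiting allocation is compatible with $R^*$, and that bounded sampling densities lose a power of $T$ (Theorem 2).
3. For each $\varepsilon>0$, it constructs one procedure whose constant is at most $(1+\varepsilon)R^*$ for all instances, smoothness orders and Sobolev radii at once (Theorem 3). The same procedure has the optimal order for the probability of false selection (Proposition 2).

Section 2 defines the problem. Sections 3 and 4 treat estimation and allocation. Section 5 gives an example and Section 6 concludes. All proofs are in Section 7.

## 2. Problem Definition

Let $\chi$ be a finite set of decisions, let $Y=[0,1]^d$ with $d\ge2$, and put $k=d-1$. A run at $(x,y)$ returns $f_x(y)$ plus $\sigma_x(y)$ times a fresh standard normal variable. Given $T$, a *procedure* chooses at most $T$ runs sequentially, possibly with randomization, and returns a measurable rule $\hat x:Y\to\chi$. Contexts have a known density $p$. The total decision loss is
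$$\varpi^{(T)}(f)=E\int_Y\Big(f_{\hat x(y)}(y)-\min_xf_x(y)\Big)p(y)\,dy .$$

Let $x^*(y)$ be the set of optimal decisions, and let $M=\{y\in\operatorname{supp}p:|x^*(y)|\ge2\}$. Write $S$ for $k$-dimensional Hausdorff measure.

**Assumption 1.** Each $f_x$ belongs to $C^1(Y)\cap H^m(Y)$, for an integer $m\ge2$.

**Assumption 2.** Each $\sigma_x$ is positive and Lipschitz on $Y$.

**Assumption 3.** The density $p$ is bounded and has compact support in the interior of $Y$. At every $y\in M$, the optimal decisions have pairwise distinct gradients. At $S$-almost every $y\in M$, exactly two decisions are optimal and $p$ is continuous. Finally, $\int_Mp\,dS>0$.

**Remark:** Assumption 1 is stronger than the Lipschitz condition of Jin et al. (2023), while the noise model is theirs. Assumption 3 allows several components and junctions of three or more decisions. Its support condition means that the simulator can be run slightly beyond the contexts of interest.

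### 2.1. Local worst-case loss

A procedure tailored to one instance has zero loss there, so procedures must be compared on neighborhoods. Let $|\nabla^mg|$ be the Euclidean norm of the full tensor of $m$th derivatives. Since only differences between decisions matter, define
$$\mathcal E(g)=\int_Y\max_{x,x'}|\nabla^m(g_x-g_{x'})|^2dy .$$
Fix $Q>0$. Let $\mathcal N_\rho(f)$ consist of all $f+g$ with $g_x\in C^1\cap H^m$, $\max_x\|g_x\|_{C^1}\le\rho$ and $\mathcal E(g)\le Q$. The functions $\sigma$ and $p$ stay fixed. Put
$$\beta=m-\tfrac12,\qquad\gamma=\frac{2\beta}{2\beta+k}=\frac{2m-1}{2m+d-2},$$
$$\overline R=\lim_{\rho\downarrow0}\limsup_{T\to\infty}\ T^\gamma\sup_{f'\in\mathcal N_\rho(f)}\varpi^{(T)}(f').$$
Define $\underline R$ in the same way with $\liminf$.

At a point of $M$ with $x^*(y)=\{x,x'\}$, set
$$s(y)=\sigma_x(y)+\sigma_{x'}(y),\qquad w(y)=\frac{p(y)}{2|\nabla f_x(y)-\nabla f_{x'}(y)|}.$$
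An error $e$ in the estimated gap shifts the estimated tie surface and costs about $w(y)e^2$ per unit area. With $v_k$ the volume of the unit ball in $\mathbb R^k$, put
$$A=\int_Ms(y)w(y)^{1/(2\gamma)}dS,\qquad c_m=\frac1{2\pi}\int_{\mathbb R}\frac{d\xi}{(1+\xi^2)^m},\qquad D=\frac{v_k\beta}{(2\pi)^k(\beta+k)} .$$
The optimal constant and allocation will be
$$R^*=\Gamma Q^{1-\gamma}A^{2\gamma},\qquad\Gamma=\Big(\frac{c_m}{1-\gamma}\Big)^{1-\gamma}D^\gamma,\tag{1}$$
$$a^*(x,y)=A^{-1}\sigma_x(y)\,w(y)^{1/(2\gamma)}\,\mathbf 1\{x\in x^*(y)\},\qquad y\in M.\tag{2}$$

Throughout, $C$ denotes constants depending only on $d$ and $|\chi|$. The tolerance $\eta>0$ lies below a threshold depending only on $d$ and $|\chi|$; in particular $d\eta<1/16$. An event has *overwhelming probability* if it fails with probability $O(T^{-c})$ for every $c$.

## 3. Tie-Surface Estimation

Tie-Surface Estimation (TSE) works on small cubes in which the tie surface is a nearly flat graph.

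A *patch* consists of an ordered pair of decisions $(x,x')$, a closed cube $P\subset Y$ of side $\ell$ and any orientation, numbers $\kappa,s>0$, and positive integers $b_x,b_{x'}$. We use orthonormal coordinates $(u,v)\in U\times[-\ell/2,\ell/2]$ on $P$, where $U=[-\ell/2,\ell/2]^k$. The *core* of the patch is the interior of $(1-\eta)P$. Put
$$b=b_x+b_{x'},\qquad s_x=sb_x/b,\qquad s_{x'}=sb_{x'}/b,\qquad w=\sup_Pp/(2\kappa).$$
With $\Delta=f_x-f_{x'}$, the patch *fits* $(f,\sigma)$ if, throughout $P$,
$$|\nabla(\Delta-\kappa v)|<\eta\kappa,\quad|\Delta(0,0)|<\eta\kappa\ell,\quad|\sigma_x/s_x-1|<\eta,\quad|\sigma_{x'}/s_{x'}-1|<\eta.\tag{3}$$
Then $|\Delta/\kappa-v|\le d\eta\ell$, and the zero set of $\Delta$ in $P$ is a graph $v=\theta(u)$. Fix a smooth $\psi:U\to[0,1]$ that equals one on $U'=(1-\eta)U$ and vanishes near $\partial U$. TSE estimates $\vartheta=\kappa\psi\theta$.

Regard $U$ as a torus, with $L^2$ norm $\|\cdot\|$ and basis $e_j=\ell^{-k/2}e^{\mathrm i\omega_j\cdot u}$, where $\omega_j=2\pi j/\ell$ and $j\in\mathbb Z^k$. Let $\delta=1/\ln T$. Divide $\mathbb Z^k$ into *blocks*: the ball $B_0=\{|j|\le\ln^5T\}$ and the shells $(1+\delta)^{l-1}<|j|/\ln^5T\le(1+\delta)^l$, $l\ge1$. For large $T$ each block has at least $\ln^4T$ elements. A subscript $B$ denotes projection on block $B$.

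Suppose the patch fits pilot estimates $(\tilde f,\tilde\sigma)$, with gap $\tilde\Delta$ and graph $\tilde\theta$. A *pass* with budget $t$ turns an estimate $\vartheta_{\rm in}$ into an estimate $\vartheta_{\rm out}$ in three steps.

1. Let $n$ be the largest odd integer with $bn^k\le t$. Take the regular grid of $n^k$ points on the torus and shift it by an independent uniform vector. At each grid point $u$, choose $v(u)$ to minimize $|\kappa\psi(u)v-\vartheta_{\rm in}(u)|$ subject to $|v-\tilde\theta(u)|\le\delta\ell/4$.
2. At $(u,v(u))$, make $b_x$ runs of $x$ and $b_{x'}$ runs of $x'$. With $\bar G(u)$ the difference of the sample means, form the Newton update
$$Z(u)=\kappa\psi(u)\big[v(u)-\bar G(u)/\partial_v\tilde\Delta(u,v(u))\big].$$
Let $\nu$ be $(\ell/n)^k$ times the grid average of the conditional variances of $Z(u)$, computed with $\tilde\sigma$ in place of $\sigma$.
3. Let $X$ be the trigonometric interpolant of $Z$ with frequencies in $\Lambda=\{|j|_\infty<n/2\}$. Put $\hat e_B=(\|X_B\|^2-(1+2\delta)|B|\nu)_+$ if $B\subset\Lambda$, and $\hat e_B=0$ otherwise. Return
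$$\vartheta_{\rm out}=\sum_B\frac{\hat e_B}{\hat e_B+|B|\nu}X_B .$$

Let $h(e,V)=eV/(e+V)=\min_{0\le\lambda\le1}[(1-\lambda)^2e+\lambda^2V]$. The risk of ideal blockwise shrinkage at noise level $\nu'$, and its estimate from a pass, are
$$\mathcal R(\vartheta,\nu')=\sum_Bh(\|\vartheta_B\|^2,|B|\nu'),\qquad\hat{\mathcal R}(\nu')=\sum_Bh(\hat e_B,|B|\nu').$$
The variational form shows that $\mathcal R^{1/2}$ is 1-Lipschitz in $\vartheta$. It also shows that $\mathcal R(\vartheta,\nu')\le\mathcal R(\vartheta,c\nu')\le c\,\mathcal R(\vartheta,\nu')$ for $c\ge1$.

To cover the whole surface, index the patches by $i$ and put $A_i(q)=\ell_i^ks_iw_i^q$ and $A_i=A_i(1/(2\gamma))$. Note that $1/(2\gamma)\in[1/2,d]$. An *atlas* is a margin $\tau>0$ and a finite nonempty family of patches, each marked *main* or *auxiliary*, such that:

- **(A1)** Main patches are disjoint, and each has $0<\sup_Pp\le(1+\eta)\inf_Pp$.
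- **(A2)** No point lies in more than $C_0$ auxiliary patches, and $\sum_{\rm aux}A_i(q)\le\sqrt\eta\sum_{\rm main}A_i(q)$ for all $q\in[1/2,d]$.

The atlas *fits* $(f,\sigma)$ if:

- **(F1)** Every patch fits.
- **(F2)** On a main patch, both of its decisions are strictly better than all others.
- **(F3)** If $y\in\operatorname{supp}p$ and two decisions are within $\tau$ of optimal at $y$, then $y$ lies in the core of a patch for that pair.

### 3.1. Properties of TSE

**Lemma 1.** *For a suitable $C_0=C_0(d,|\chi|)$, the following hold.*

*(a) The set of pairs $(f,\sigma)\in C^1\times C^0$ that a given atlas fits is open.*

*(b) Under Assumptions 1–3, some atlas fits $(f,\sigma)$ and has $\sum_{\rm main}A_i\ge(1-C\eta)A$.*

*(c) Under Assumptions 1–3, if $(f,\sigma)$ is a limit of pairs fitted by an atlas, that atlas has $\sum_{\rm main}A_i\le(1+C\eta)A$.*

**Remarks:** The space $C^1\times C^0$ is separable. By (a), we can therefore fix a countable list of atlases such that every pair fitted by some atlas is fitted by one on the list. The list depends only on $p$, $\chi$, $d$ and $\eta$.

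A *local sequence* at $(f,\sigma)$ consists of budgets $T\to\infty$, true instances $f^T\in\mathcal N_{\rho_T}(f)$ with $\rho_T\to0$, nonrandom pilots, and one atlas that fits all these pilots. The pilots must satisfy
$$\|\tilde f-f^T\|_\infty+\|\tilde\sigma-\sigma\|_\infty\le\delta^2,\qquad\|\tilde f-f\|_{C^1}\to0.\tag{4}$$
Along such a sequence, $f$ and eventually $f^T$ satisfy (3) with $2\eta$ in place of $\eta$. We write $\Delta^T$ for the gap of $f^T$, and $\theta$ and $\vartheta$ refer to $f^T$. Terms $o(1)$ and $O(\cdot)$ are deterministic and may depend on the sequence.

**Lemma 2.** *Under Assumptions 1–3, in each patch of a local sequence, $\sum_j|\omega_j|^{2\beta}|\vartheta_j|^2=O(1)$ and*
$$\sum_{j\notin B_0}|\omega_j|^{2\beta}|\vartheta_j|^2\le(1+C\eta)^mc_m\int_P|\nabla^m(\Delta^T-\Delta)|^2+o(1).$$

**Remarks:** The tie surface depends nonlinearly on the means. The lemma says that its high frequencies still obey the sharp linear trace inequality.

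**Lemma 3.** *Under Assumptions 1–3, consider a pass along a local sequence, with $\sqrt T\le t\le T$ and an input whose frequencies lie in $\Lambda$. The following hold uniformly in $t$ and the input.*

*(a) $t\nu\to\bar\nu$ for a constant $0<\bar\nu\le(1+C\eta)\ell^ks^2$.*

*(b) There are a function $\bar\vartheta$ and a random variable $r\ge0$, with $E[r^2\mid\text{earlier passes}]=O(t^{-2\beta/k})$, such that $\|\bar\vartheta-\vartheta\|\le o(1)\|\vartheta_{\rm in}-\vartheta\|+r$.*

*(c) With overwhelming probability, $\|\vartheta_{\rm out}-\bar\vartheta\|^2\le(1+o(1))\mathcal R(\bar\vartheta,\nu)$.*

*(d) Fix $c_0>0$. On the same event there is a number $K$ such that, for all $\nu'\in[c_0\nu,\nu]$,*
$$|\hat{\mathcal R}(\nu')+K-\mathcal R(\bar\vartheta,\nu')|\le o(1)\mathcal R(\bar\vartheta,\nu').$$

**Remarks:** A pass cannot detect signal far below its noise level. Part (d) says that the undetected signal costs nearly the same at all comparable budgets. It therefore does not distort the choice of allocation.

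## 4. Contextual Optimizer through Tie-Surface Estimation

### 4.1. Optimal budget distribution

**Theorem 1.** *Under Assumptions 1–3, every procedure has $\underline R\ge R^*$. This includes procedures that know the center $f$ and know $\sigma$, $m$ and $Q$.*

A procedure has *limiting allocation* $\mu$ at $f$ if $T^{-1}E\sum_t\delta_{(x_t,y_t)}$ converges weakly to $\mu$ along every sequence $f^T\in\mathcal N_{\rho_T}(f)$ with $\rho_T\to0$. Here $\delta_{(x_t,y_t)}$ is a unit mass at the $t$th run.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) Suppose a procedure has limiting allocation $\mu$. Let $a(x,\cdot)$ be the density of the part of $\mu(\{x\}\times\cdot)$ that is absolutely continuous with respect to $S|_M$. Then, with $0/0=0$,*
$$\underline R\ge\Gamma Q^{1-\gamma}J(a)^\gamma,\qquad J(a)=\int_Mw(y)^{1/\gamma}\sum_{x\in x^*(y)}\frac{\sigma_x(y)^2}{a(x,y)}\,dS .$$
*Moreover $J(a)\ge A^2$, with equality exactly when $\mu$ is the measure on $\chi\times M$ with density $a^*$.*

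*(b) Suppose that, apart from a bounded number of runs, each context is drawn from a conditional density bounded by a fixed constant. Then for every $\rho>0$,*
$$\liminf_{T\to\infty}T^{\frac{2m-1}{2m+d-1}}\sup_{f'\in\mathcal N_\rho(f)}\varpi^{(T)}(f')>0 .$$

**Remarks:** Budget that stays away from $M$ does not reduce $J(a)$. Unlike the allocation derived by excluding the MO set, $a^*$ depends on $p$ and on the slope of the gap. CONE truncates its sampling weights to a fixed interval $[\lambda_L,\lambda_U]$ with $\lambda_L>0$ (Jin et al. 2023, Section 4.1). Part (b) therefore applies to it, whichever estimator is used on its data.

### 4.2. Approximating the optimal distribution from data

The Contextual Optimizer through Tie-surface Estimation (COTE) uses only $T$, $p$ and $\eta$. It has four stages.

1. **Pilot.** Let $n_0=\lceil T^{1/(8d)}\rceil$. Run every decision $\lceil\sqrt T\rceil$ times at each point of $\{0,1/n_0,\dots,1\}^d$. Let $\tilde f$ and $\tilde\sigma$ be the tensor Bernstein polynomials of the sample means and sample standard deviations. Select the first listed atlas that fits them, and let $N$ be its number of patches.
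2. **Warm-up.** Put $t_0=\eta T/N$ and $L=\lfloor\frac13\log_2T\rfloor$. In each patch, start from the estimate $0$ and make successive passes with budgets $2^{-L}t_0,\dots,t_0/2,t_0$. Keep $\nu_i$ and $\hat{\mathcal R}_i$ from the last one.
3. **Allocation.** Minimize $\sum_iw_i\hat{\mathcal R}_i(\nu_it_0/t_i)$ over
$$\mathcal T=\Big\{(t_i):t_i\ge t_0,\ \sum_it_i\le(1-3\eta)T\Big\}.$$
Make one more pass in each patch with budget $t_i$, and call its output $\hat\vartheta_i$.
4. **Selection.** At $y\in\operatorname{supp}p$, the candidates are the decisions within $\tau$ of optimal under $\tilde f$. Go through them in a fixed order, comparing the current winner with the next candidate. For each comparison, use a patch for that pair whose core contains $y=(u,v)$; one exists by (F3). Its first decision wins if $\kappa_iv<\hat\vartheta_i(u)$.

If the pilot needs more than $\eta T$ runs, or a later step is undefined, COTE returns an arbitrary rule. It uses at most $T$ runs.

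**Proposition 1.** *Under Assumptions 1–3, along a local sequence, the expected loss of stages 2–4 is eventually at most*
$$(1+C\eta)\min_{(t_i)\in\mathcal T}\sum_iw_i\,\mathcal R\big(\vartheta_i,\ell_i^ks_i^2/t_i\big)+O(T^{-2\beta/k}\ln T).$$

**Remarks:** COTE thus competes with an oracle that chooses both the budget shares and the blockwise smoothing for the actual instance. This is how it avoids estimating $m$.

**Theorem 3.** *For every $\varepsilon>0$ there is $\eta=\eta(\varepsilon,d,|\chi|)$ with the following property. For every integer $m\ge2$, every $Q>0$ and every $(f,\sigma)$ satisfying Assumptions 1–3, COTE has*
$$\overline R\le(1+\varepsilon)R^* .$$
*Hence the infima of $\underline R$ and $\overline R$ over all procedures both equal $R^*$.*

The total probability of false selection is $\mathrm{PFS}^{(T)}=E\int\mathbf 1\{\hat x(y)\notin x^*(y)\}p(y)\,dy$.

**Proposition 2.** *Under Assumptions 1–3, replace $T^\gamma\varpi^{(T)}$ by $T^{\gamma/2}\mathrm{PFS}^{(T)}$ in the definitions of $\underline R$ and $\overline R$. Then $\underline R>0$ for every procedure, and $\overline R<\infty$ for COTE.*

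## 5. Worked Example

Let $d=m=2$. Then $\gamma=3/4$, $c_m=1/4$ and $\Gamma=(3/(5\pi))^{3/4}$. Take two decisions with $f_1=0$, $f_2(y)=|y-(\frac12,\frac12)|^2-\frac1{16}$, $\sigma_1=1$ and $\sigma_2=3$. Suppose $p=p_0>0$ near the tie circle, which has radius $1/4$.

On the circle $w=p_0$, so $A=2\pi p_0^{2/3}$. The optimal local worst-case loss is asymptotically
$$(12\pi/5)^{3/4}\,p_0\,Q^{1/4}\,T^{-3/4}.$$
The optimal allocation is uniform on the circle and gives decision 2 three quarters of the runs. An even split has $J=1.25A^2$, so it needs at least 25% more runs for the same guarantee. A rule with bounded sampling density has local worst-case loss of order at least $T^{-3/5}$.

## 6. Conclusion

For Sobolev-smooth means with transversal ties, the local worst-case total loss is determined to first order by the MO set. Formula (1) gives its optimal constant, and formula (2) gives the only limiting allocation that can be optimal. The constant can be approached without knowing the instance or its smoothness.

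The results are asymptotic and local. They do not cover merely Lipschitz means or tangential ties, and for the probability of false selection they give only the order. COTE establishes attainability; its search over atlases is not designed for computation.

## References

Castro RM, Nowak RD (2008) Minimax bounds for active learning. *IEEE Trans. Inform. Theory* 54.

Cavalier L, Tsybakov AB (2001) Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Methods Statist.* 10.

Ding L, Hong LJ, Shen H, Zhang X (2022) Knowledge gradient for selection with covariates: Consistency and computation. *Naval Res. Logist.* 69.

Du J, Gao S, Chen CH (2024) A contextual ranking and selection method for personalized medicine. *Manufacturing Service Oper. Management* 26.

Efromovich S (2007) Sequential design and estimation in heteroscedastic nonparametric regression. *Sequential Anal.* 26.

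Efromovich S, Pinsker MS (1984) A learning algorithm for nonparametric filtering. *Automat. Remote Control* 45.

Evans LC, Gariepy RF (1992) *Measure Theory and Fine Properties of Functions*. CRC Press.

Falconer KJ (1985) *The Geometry of Fractal Sets*. Cambridge University Press.

Glynn P, Juneja S (2004) A large deviations perspective on ordinal optimization. *Proc. Winter Simulation Conf.*

Golubev GK (1991) LAN in problems of nonparametric estimation of functions and lower bounds for quadratic risks. *Theory Probab. Appl.* 36.

Hong LJ, Jiang G (2019) Offline simulation online application: A new framework of simulation-based decision making. *Asia-Pacific J. Oper. Res.* 36.

Jin X, Shen Y, Lee LH, Shoemaker CA (2023) Contextual Optimizer through Neighborhood Estimation for prescriptive analysis. arXiv:2308.10235.

Lai TL, Robbins H (1979) Adaptive design and stochastic approximation. *Ann. Statist.* 7.

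Li C, Gao S, Du J (2023) Convergence analysis of stochastic kriging-assisted simulation with random covariates. *INFORMS J. Comput.* 35.

Locatelli A, Carpentier A, Kpotufe S (2018) An adaptive strategy for active learning with smooth decision boundary. *Proc. ALT*. arXiv:1711.09294.

Minsker S (2012) Plug-in approach to active learning. *J. Machine Learn. Res.* 13.

Nirenberg L (1959) On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa* 13.

Pearce M, Branke J (2018) Continuous multi-task Bayesian optimisation with correlation. *Eur. J. Oper. Res.* 270.

Pinsker MS (1980) Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* 16.

Samworth RJ (2012) Optimal weighted nearest neighbour classifiers. *Ann. Statist.* 40.

Setoudehtazangi F, McLachlan GJ (2026) Risk-optimal active learning with informative abstention. arXiv:2611.24986.

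Shahverdikondori M, Etesami J, Kiyavash N (2026) Active context selection improves simple regret in contextual bandits. arXiv:2605.20040.

Shen H, Hong LJ, Zhang X (2021) Ranking and selection with covariates for personalized decision making. *INFORMS J. Comput.* 33.

## 7. Proof of statements

In a patch, let $W=U\times[-\ell/4,\ell/4]$. Fix a smooth $\Psi:W\to[0,1]$ that vanishes near $\partial W$ and equals $\psi(u)$ when its last argument is at most $\ell/8$ in absolute value.

For a bounded, piecewise continuous $F$ supported in $[0,1]$, Riemann summation gives, as $\Omega\to\infty$,
$$\sum_jF(|\omega_j|/\Omega)=D\ell^k\Omega^k\big(\langle F\rangle+o(1)\big),\qquad\langle F\rangle=\frac{\beta+k}\beta\int_0^1F(\varrho)k\varrho^{k-1}d\varrho.\tag{5}$$
Direct integration gives $\langle1-\varrho^\beta\rangle=1$, $\langle(1-\varrho^\beta)^2\rangle=\gamma$ and $\langle\varrho^\beta(1-\varrho^\beta)\rangle=1-\gamma$.

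### 7.1. Lemma 1

*Part (a).* Conditions (F1) and (F2) are strict inequalities on compact sets. Condition (F3) says that $\max(f_x,f_{x'})-\min f>\tau$ on the compact set obtained from $\operatorname{supp}p$ by removing the cores for that pair. All three conditions are open.

For the other parts put $A(q)=\int_Ms(y)w(y)^qdS$. For each pair of decisions, the points of $M$ where both are optimal form a compact subset of a $C^1$ hypersurface. Hence $S(M)<\infty$. Uniformly in $q\in[1/2,d]$, the integrand is bounded and $A(q)$ is bounded away from zero.

*Part (c).* The limit satisfies (F1) and (F2) with weak inequalities. In a main patch, the graph of $\theta$ therefore lies in $M$ and has slope at most $2\eta$. Almost everywhere on it, $s(y)w(y)^q=(1\pm C\eta)s_iw_i^q$. So the graph contributes $(1\pm C\eta)A_i(q)$ to $A(q)$. Sum over the disjoint main patches.

*Part (b).* Let $M'$ be the set of points of $M$ where exactly two decisions are optimal and $p$ is positive and continuous. The integrand of $A(q)$ vanishes almost everywhere off $M'$.

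Center a cube at $y\in M'$, with its last axis along $\nabla\Delta(y)$. Take $\kappa=|\nabla\Delta(y)|$, $s=s(y)$, and $b_x/b_{x'}$ close to $\sigma_x(y)/\sigma_{x'}(y)$. For all small $\ell$, this patch satisfies (F1), (F2) and the bound on $p$ in (A1). It contains a piece of $M$ of area at least $\ell^k$.

We use Vitali's theorem (Falconer 1985, Theorem 1.10). If every point of $M'$ lies in arbitrarily small members of a family of closed sets, then some disjoint subfamily either has $\sum\operatorname{diam}^k=\infty$ or covers $S$-almost all of $M'$. The first case is excluded because $S(M)<\infty$. Take a sufficiently large finite part of this subfamily as the main patches.

In each main patch, $M$ is the graph of $\theta$, and only a fraction $C\eta$ of it lies outside the core. Let $M''$ be the compact set left after removing the main cores from $M$. Uniformly in $q$,
$$\sum_{\rm main}A_i(q)\ge(1-C\eta)A(q),\qquad\int_{M''}s(y)w(y)^qdS\le C\eta A(q).$$

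For each pair $(x,x')$, let $M''_{xx'}$ be the compact part of $M''$ where both are optimal. Take a maximal $\ell/4$-separated subset of it. Center an auxiliary patch of side $\ell$ at each of these points, with parameters chosen as above for that pair. For small $\ell$ these patches fit, by uniform continuity. Their cores cover $M''_{xx'}$, and a volume count bounds their total overlap by some $C_0(d,|\chi|)$.

For a given pair, the open balls of radius $\ell/8$ about the centers are disjoint. Each contains area at least $\ell^k/C$ of $\{\Delta=0\}$. With $p_\ell(y)=\sup_{|y'-y|\le d\ell}p(y')$, the sum of $A_i(q)$ over these patches is thus at most
$$C\int_{\{\Delta=0,\ \operatorname{dist}(\cdot,M''_{xx'})\le\ell\}}(\sigma_x+\sigma_{x'})\Big(\frac{p_\ell}{2|\nabla\Delta|}\Big)^qdS .$$
By dominated convergence, this tends to $C\int_{M''_{xx'}}s(y)w(y)^qdS$ as $\ell\to0$, uniformly in $q$. Hence $\sum_{\rm aux}A_i(q)\le C\eta A(q)$ for small $\ell$, which gives (A2). Every optimal tie in $\operatorname{supp}p$ now lies in a core for its pair, so compactness gives a margin $\tau$ satisfying (F3). ∎

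### 7.2. Lemma 2

Let $G\in H^m(U\times\mathbb R)$ be periodic in $u$. Let $\hat G_j(\xi)$ be its Fourier coefficient in $u$ and Fourier transform in the last variable. For $j\neq0$, Fourier inversion and the Cauchy–Schwarz inequality give
$$|G(\cdot,0)_j|^2\le c_m|\omega_j|^{-2\beta}\cdot\frac1{2\pi}\int(|\omega_j|^2+\xi^2)^m|\hat G_j(\xi)|^2d\xi .$$
Summing gives the trace inequality
$$\sum_j|\omega_j|^{2\beta}|G(\cdot,0)_j|^2\le c_m\|\nabla^mG\|_{L^2}^2.\tag{6}$$

Dividing the gaps by $\kappa$, we may assume $\kappa=1$. Define $\Theta$ on $W$ by $\Delta(u,\Theta(u,z))=z$, and put $\Phi(u,z)=(u,\Theta(u,z))$. Define $\Theta^T$ and $\Phi^T$ from $\Delta^T$ in the same way. The derivatives of $\Phi$ and $\Phi^T$ are within $C\eta$ of the identity, and $\Phi^T\to\Phi$ uniformly.

For smooth $\Delta$, repeated differentiation of the defining identity gives
$$\nabla^m\Theta=\big[\mathcal L(\nabla\Delta)\nabla^m\Delta+\Xi(\Delta)\big]\circ\Phi.\tag{7}$$
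The linear map $\mathcal L$ composes each slot of the tensor with the derivative of $\Phi$ and divides by $-\partial_v\Delta$. Its norm is at most $(1+C\eta)^{m+1}$. The term $\Xi(\Delta)$ is a finite sum of products $c(\nabla\Delta)\prod_l\partial^{\alpha_l}\Delta$, with $c$ smooth and
$$2\le|\alpha_l|\le m-1,\qquad\sum_l(|\alpha_l|-1)=m-1 .$$
Indeed, $\nabla\Theta$ is a smooth function of $\nabla\Delta\circ\Phi$, and each further differentiation raises $\sum_l(|\alpha_l|-1)$ by one. For $m=2$ we have $\Xi=0$.

The Gagliardo–Nirenberg inequality on a cube (Nirenberg 1959) states that, for $1\le l\le m-2$,
$$\|\nabla^{l+1}g\|_{L^{2(m-1)/l}}\le\text{const}\cdot\|g\|_{C^1}^{1-l/(m-1)}\|g\|_{H^m}^{l/(m-1)} .$$
Together with Hölder's inequality, it shows that $\Xi$ converges in $L^2$ along any sequence that converges in $C^1$ and is bounded in $H^m$. Also, $g\circ\Phi^T\to g\circ\Phi$ in $L^2$ for each fixed $g\in L^2(P)$. This is clear for continuous $g$ and follows in general from the bounded Jacobians.

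Applied to smooth approximations, these two facts extend (7) to $C^1\cap H^m$. Applied to $\Delta^T\to\Delta$, they give
$$\nabla^m(\Theta^T-\Theta)=\big[\mathcal L(\nabla\Delta^T)\nabla^m(\Delta^T-\Delta)\big]\circ\Phi^T+o(1)\quad\text{in }L^2(W).$$
Thus $\Theta^T-\Theta$ is bounded in $H^m$. It tends to zero uniformly, hence in $H^{m-1}$ by interpolation. Leibniz's rule yields
$$\|\nabla^m[\Psi(\Theta^T-\Theta)]\|_{L^2}^2\le(1+C\eta)^m\int_P|\nabla^m(\Delta^T-\Delta)|^2+o(1).$$

Finally, $\vartheta$ is the sum of the traces at $z=0$ of $\Psi(\Theta^T-\Theta)$ and $\Psi\Theta$. Apply (6) to each. The second function is fixed, so its sum over $j\notin B_0$ tends to zero as $B_0$ grows. The triangle inequality gives both claims. ∎

### 7.3. Lemma 3

*Part (a).* The points $(u,v(u))$ approach the tie surface of the center $f$ uniformly, and $bn^k/t\to1$. Riemann summation gives
$$t\nu\to b\int_U\frac{\kappa^2\psi^2}{(\partial_v\Delta)^2}\Big(\frac{\sigma_x^2}{b_x}+\frac{\sigma_{x'}^2}{b_{x'}}\Big)du,$$
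with the integrand evaluated on that surface. Now use (3) and $s_x^2/b_x+s_{x'}^2/b_{x'}=s^2/b$.

*Part (b).* Let $\bar Z$ be the mean of $Z$ given the earlier passes and the shift. By (4), $|\theta-\tilde\theta|=O(\delta^2)$, so $\theta(u)$ lies in the interval allowed for $v(u)$. Projection on an interval does not increase the distance to its points. Therefore $\kappa\psi|v-\theta|\le|\vartheta_{\rm in}-\vartheta|$ on the grid.

The mean value theorem and (4) give $\Delta^T(u,v)=(1+o(1))\,\partial_v\tilde\Delta(u,v)\,(v-\theta)$. Hence, on the grid,
$$|\bar Z-\vartheta|\le o(1)|\vartheta_{\rm in}-\vartheta| .$$

Let $I$ denote interpolation. It satisfies $\|Ig\|^2=(\ell/n)^k\sum_ug(u)^2$ and $I\vartheta_{\rm in}=\vartheta_{\rm in}$. Let $\Pi$ be the projection on the blocks contained in $\Lambda$, and set $\bar\vartheta=\Pi I\bar Z$. The triangle inequality gives the bound in (b) with
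$$r=2\|I\vartheta-\vartheta\|+\|\Pi\vartheta-\vartheta\| .$$
The $j$th coefficient of $I\vartheta$ is the sum of the coefficients $\vartheta_{j+nl}$, $l\in\mathbb Z^k$, multiplied by distinct characters of the uniform shift. So $E\|I\vartheta-\vartheta\|^2=2\sum_{j\notin\Lambda}|\vartheta_j|^2$. Also, $\Pi$ keeps all $|j|<n/4$ for large $T$. Lemma 2 gives $Er^2=O(n^{-2\beta})=O(t^{-2\beta/k})$.

*Part (c).* For $B\subset\Lambda$ write $X_B=\bar\vartheta_B+\zeta$, $e=\|\bar\vartheta_B\|^2$, $\hat e=\hat e_B$ and $V=|B|\nu$. Conditionally, $\zeta$ is a centered Gaussian vector. Its covariance has trace $(1+O(\delta^2))V$ and operator norm at most $(\ell/n)^k\max_u\operatorname{Var}Z(u)\le2\nu$. The Gaussian and weighted chi-square tail bounds give
$$\big|\|\zeta\|^2-V\big|\le\delta V,\qquad|(\bar\vartheta_B,\zeta)_{L^2}|\le\delta\sqrt{eV},$$
except with probability $4\exp(-\delta^2|B|/C)\le4\exp(-\ln^2T/C)$. There are at most $T$ such blocks, so these bounds hold for all of them with overwhelming probability. They imply $|\|X_B\|^2-e-V|\le\delta e+2\delta V$, and hence
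$$|\hat e-e|\le\min\{e,\ 4\delta(e+V)\}.\tag{8}$$

Put $\lambda=\hat e/(\hat e+V)$. If $e=0$, then $\lambda=0$ and the block contributes no error. Otherwise
$$\|\lambda X_B-\bar\vartheta_B\|^2\le(1+2\delta)\big[(1-\lambda)^2e+\lambda^2V\big]=(1+2\delta)\,h(e,V)\Big[1+\frac{V(\hat e-e)^2}{e(\hat e+V)^2}\Big].$$
By (8), $(\hat e-e)^2\le4\delta e(e+V)$ and $\hat e+V\ge(e+V)/2$. So the last bracket is at most $1+8\delta$. Sum over blocks.

*Part (d).* Put $V'=|B|\nu'$. If $e>\sqrt\delta V$, then (8) gives $|\hat e-e|\le8\sqrt\delta\,e$. Since $h(\cdot,V')$ is increasing and concave and vanishes at zero,
$$|h(\hat e,V')-h(e,V')|\le8\sqrt\delta\,h(e,V').$$
If $e\le\sqrt\delta V$, use $h(e,V')=e-e^2/(e+V')$ and $\hat e\le2e$ to get, for large $T$,
$$|h(\hat e,V')+(e-\hat e)-h(e,V')|\le4e^2/V'\le(8\sqrt\delta/c_0)\,h(e,V').$$
Let $K$ be the sum of $e-\hat e$ over the blocks of the second kind. ∎

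### 7.4. Theorem 1

#### 7.4.1. A Gaussian prior concentrated near the tie surface

Fix $\rho>0$ and finitely many patches satisfying (A1), (F1) and (F2). Choose a smooth $f^0$ with $\max_x\|f^0_x-f_x\|_{C^1}\le\rho/2$ and $\mathcal E(f^0-f)\le\eta^2Q$, for which (F1) and (F2) still hold. In each patch use the smooth coordinates $(u,z)$ with $z=(f^0_x-f^0_{x'})/\kappa$. Define
$$\phi(z)=\frac1{2\pi c_m}\int\frac{e^{\mathrm i\xi z}}{(1+\xi^2)^m}d\xi .$$
Then $\phi(0)=1$, $|\phi|\le1$, $\phi\in H^m(\mathbb R)$, and $\phi'$ and $\phi''$ are bounded.

Fix $\varrho_0\in(0,1)$. Let the cutoffs $\Omega_i$ be constant multiples of a common positive power of $T$. Choose variances $\Sigma_{ij}=O(\Omega_i^{-2\beta-k})$ that depend on $j$ only through $|j|$ and vanish unless $\varrho_0\Omega_i\le|\omega_j|\le\Omega_i$. For a constant $C_1=C_1(d,|\chi|)$, require
$$\sum_{i,j}|\omega_j|^{2\beta}\Sigma_{ij}\le(1-C_1\eta)^mc_mQ+o(1).\tag{9}$$

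Replace each pair $e_j,e_{-j}$ by the corresponding normalized cosine and sine. In patch $i$ let
$$G(u,z)=\sum_j\zeta_{ij}\,e_j(u)\,\phi(|\omega_j|z),$$
with independent $\zeta_{ij}\sim N(0,\Sigma_{ij})$. For each patch fix $\alpha_x,\alpha_{x'}\ge0$ with sum one. The random instance adds $\alpha_x\Psi G$ to $f^0_x$ and subtracts $\alpha_{x'}\Psi G$ from $f^0_{x'}$.

For any procedure, with expectations taken under this prior, put
$$\mathcal I_{ij}=\ell_i^{-k}E\sum_t\frac{\alpha_{x_t}^2\,\phi(|\omega_j|z_t)^2}{\sigma_{x_t}(y_t)^2},\qquad\mathcal B=\sum_{i,j}\frac{w_i\Sigma_{ij}}{1+\Sigma_{ij}\mathcal I_{ij}},\qquad\mathcal V=\sum_{i,j}w_i\Sigma_{ij}.$$
The sum over $t$ covers the runs in $P_i$ of that patch's two decisions.

**Lemma 4.** *If $C_1$ is large enough, then for all large $T$,*
$$\sup_{\mathcal N_\rho(f)}\varpi^{(T)}\ge\mathcal B-C\sqrt\eta\,\mathcal V-O(T^{-2}).$$

*Proof. Step 1: the prior stays in the neighborhood.* Plancherel's identity gives
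$$\|\nabla^mG\|^2_{L^2(U\times\mathbb R)}=c_m^{-1}\sum_j|\omega_j|^{2\beta}\zeta_{ij}^2 .$$
This is a weighted chi-square sum with bounded mean and weights $O(\Omega_i^{-k})$. With overwhelming probability it is within $o(1)$ of its mean. All frequencies are at least $\varrho_0\Omega_i$, so derivatives of lower order then have $L^2$ norm $o(1)$.

The coordinate change has derivative within $\eta$ of the identity. The perturbation $g$ of $f^0$ therefore satisfies
$$\mathcal E(g)\le(1+C\eta)^m(1-C_1\eta)^mQ+o(1)\le(1-\eta)^2Q .$$
Since $\mathcal E^{1/2}$ is a seminorm, $\mathcal E(f^0+g-f)\le Q$.

At each point, $G$ and its first derivatives are Gaussian with variance $O(\Omega_i^{2-2\beta})=O(1/\Omega_i)$. With overwhelming probability, its first and second derivatives are bounded by a power of $T$. A union bound over a polynomially fine net gives $\|G\|_{C^1(W)}\le\Omega_i^{-1/4}$ with overwhelming probability. So on an event $\mathcal G$ of overwhelming probability, these bounds hold, the instance lies in $\mathcal N_\rho(f)$, and it satisfies (F2).

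*Step 2: a decision rule estimates $G_0=G(\cdot,0)$.* On $\mathcal G$ and for $u\in U'$, the gap $\kappa z+\Psi G$ has $z$-derivative $(1+o(1))\kappa$. Its unique zero $z_0(u)$ satisfies $\kappa z_0=-(1+o(1))G_0$. Define
$$\hat z(u)=-\ell/4+\operatorname{Leb}\{z\in[-\ell/4,\ell/4]:\hat x(u,z)=x\},\qquad\hat G=-\kappa\hat z\,\mathbf 1_{U'} .$$
If $\hat z>z_0$, the rule chooses $x$ on a subset of $\{z>z_0\}$ of length at least $\hat z-z_0$. If $\hat z<z_0$, it fails to choose $x$ on a subset of $\{z<z_0\}$ of length at least $z_0-\hat z$. By (F2), the opportunity cost on either set is at least $(1-o(1))\kappa|z-z_0|$. Its integral over $z$ is thus at least $(1-o(1))\kappa(\hat z-z_0)^2/2$.

Since $p\ge2\kappa w_i/(1+\eta)$ on the patch, the realized loss on $\mathcal G$ is at least
$$(1-C\eta)\sum_iw_i\int_{U'}\kappa^2(\hat z-z_0)^2du .$$

The variance of $G_0(u)$ does not depend on $u$, so $E\sum_iw_i\int_{U\setminus U'}G_0^2\le k\eta\mathcal V$. Also, $\hat G$ is bounded, so the complement of $\mathcal G$ contributes $O(T^{-4})$ to its mean squared error by Cauchy–Schwarz. Minkowski's inequality gives
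$$\Big(E\sum_iw_i\|\hat G-G_0\|^2\Big)^{1/2}\le(1+C\eta)\Big(\sup_{\mathcal N_\rho(f)}\varpi^{(T)}\Big)^{1/2}+C\sqrt{\eta\mathcal V}+O(T^{-2}).\tag{10}$$

*Step 3: posterior variance.* The outputs are Gaussian with means affine in $(\zeta_{ij})$. The sampling rule contributes factors to the likelihood that do not involve $(\zeta_{ij})$. The posterior is therefore Gaussian, and its precision is the prior precision plus the information matrix of the realized runs.

A diagonal entry of the inverse of a positive definite matrix is at least the reciprocal of the corresponding entry. For a cosine and sine pair, $e_j^2+e_{-j}^2=2\ell^{-k}$. So the two diagonal information entries have expected average at most $\mathcal I_{ij}$. By Jensen's inequality, the expected sum of the posterior variances, weighted by $w_i$, is at least $\mathcal B$.

The left side of (10) is therefore at least $\sqrt{\mathcal B}$. Rearrange and square, using $\mathcal B\le\mathcal V=O(1)$. ∎

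#### 7.4.2. Choice of the variances

Given constants $\bar\nu_i>0$, put $J_i=w_i^{1/\gamma}\ell_i^k\bar\nu_i$ and $J=\sum_iJ_i$. Define $\Omega$ by
$$(1-\gamma)D\,\Omega^{2\beta+k}J/T=(1-C_1\eta)^mc_mQ .$$
Take $\Omega_i=\Omega w_i^{1/(2\beta)}$ and, on the allowed frequencies,
$$\Sigma_{ij}=\frac{\bar\nu_i}T\Big[(\Omega_i/|\omega_j|)^\beta-1\Big].$$
By (5), condition (9) holds and $\mathcal V\le(1+o(1))\varrho_0^{-\beta}D\Omega^kJ/T$. Since $m(1-\gamma)\le k$, we also have
$$D\Omega^kJ/T\ge(1-C\eta)\,\Gamma Q^{1-\gamma}(J/T)^\gamma .$$

Suppose there are bounded numbers $q_i\ge0$, possibly depending on $T$, with
$$\mathcal I_{ij}\le q_iT/\bar\nu_i,\qquad\sum_iJ_iq_i\le(1+C\eta)J.\tag{11}$$
Then (5), which is uniform for bounded $q_i$, gives $\mathcal B\ge(1-o(1))(D\Omega^k/T)\sum_iJ_i\varphi(q_i)$, where
$$\varphi(q)=\Big\langle\frac{(1-\varrho^\beta)\,\mathbf 1\{\varrho\ge\varrho_0\}}{\varrho^\beta+q(1-\varrho^\beta)}\Big\rangle .$$
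This function is continuous, convex and decreasing, and $\varphi(1)\to1$ as $\varrho_0\to0$. If (11) holds for all small $\rho$ and large $T$, then Jensen's inequality and Lemma 4 give
$$\underline R\ge(1-C\eta)\big[\varphi(1+C\eta)-C\sqrt\eta\,\varrho_0^{-\beta}\big]\,\Gamma Q^{1-\gamma}J^\gamma.\tag{12}$$

It remains to verify (11). Let $t_{ix}$ and $t_{ix'}$ be the expected numbers of runs of the two decisions in $P_i$. Since $|\phi|\le1$,
$$\mathcal I_{ij}\le(1+C\eta)\,\ell_i^{-k}\big(\alpha_x^2t_{ix}/s_x^2+\alpha_{x'}^2t_{ix'}/s_{x'}^2\big).\tag{13}$$
Use the main patches of Lemma 1(b), and put $A'=\sum_iA_i$. Choose $\alpha_x=s_x/s_i$ and $\bar\nu_i=\ell_i^ks_i^2A'/A_i$. Then $J_i=A_iA'$ and $J=A'^2\ge(1-C\eta)A^2$. The patches are disjoint and there are at most $T$ runs, so (11) holds with
$$q_i=(1+C\eta)\frac{(t_{ix}+t_{ix'})A'}{TA_i}.$$
In (12), let $\eta\to0$ and then $\varrho_0\to0$. ∎

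### 7.5. Theorem 2

*Part (a).* Let $F_\eta$ be the bounded function obtained by replacing $a$ with $a+\eta$ in the integrand of $J(a)$.

We use the Lebesgue–Besicovitch theorem for the Radon measure $S|_M$ (Evans and Gariepy 1992, Sections 1.6–1.7). Almost every $y\in M'$ is a Lebesgue point of $F_\eta$ and of each $a(x,\cdot)$, and the singular part of $\mu$ has density zero there. The patches centered at $y$ in Section 7.1 have $S(M\cap P)/\ell^k\to1$ and lie in balls of $S|_M$-measure $O(\ell^k)$. Hence, as $\ell\to0$,
$$\ell^{-k}\mu(\{x\}\times P)\to a(x,y),\qquad\ell^{-k}\int_{M\cap P}F_\eta\,dS\to F_\eta(y).$$
Vitali's theorem now gives finitely many disjoint patches, with centers $y_i$, that satisfy (A1), (F1), (F2) and
$$\mu(\{x\}\times P_i)<\ell_i^ka_{ix},\qquad\sum_i\ell_i^kF_\eta(y_i)\ge(1-\eta)\int_MF_\eta\,dS .$$
Here $a_{ix}=a(x,y_i)+\eta$, and the first inequality holds for both decisions of the patch.

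Each $P_i$ is closed, and the prior leaves $\mathcal N_\rho(f)$ with vanishing probability. The definition of a limiting allocation therefore gives $t_{ix}\le T\ell_i^ka_{ix}$ for all small $\rho$ and large $T$, and likewise for $x'$. Choose
$$\bar\nu_i=s_x^2/a_{ix}+s_{x'}^2/a_{ix'},\qquad\alpha_x=s_x^2/(a_{ix}\bar\nu_i).$$
By (13), condition (11) holds with $q_i=1+C\eta$. Moreover $J\ge(1-C\eta)\int_MF_\eta\,dS$. In (12), let $\eta\to0$ using monotone convergence, and then let $\varrho_0\to0$. This proves the lower bound.

The Cauchy–Schwarz inequality gives $A^2\le J(a)\sum_x\int_Ma(x,y)\,dS\le J(a)$. Equality holds exactly when $a$ has total mass one and is proportional to $a^*$. As $\mu$ has mass at most one, this means that $\mu$ has density $a^*$.

*Part (b).* Apply Lemma 4 to one patch, with $\alpha_x=\varrho_0=1/2$ and cutoff $\Omega=T^{1/(2\beta+k+1)}$. The density bound gives
$$\mathcal I_j\le O(1)+O(T)\int\phi(|\omega_j|z)^2dz=O(T/\Omega).$$
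On the allowed frequencies take $\Sigma_j=c\,\Omega/T=c\,\Omega^{-2\beta-k}$. For small $c>0$, condition (9) holds and $\Sigma_j\mathcal I_j\le1$. Then $\mathcal B\ge\mathcal V/2$, and $\mathcal V$ has order $\Omega^{-2\beta}=T^{-(2m-1)/(2m+d-1)}$. Fixing $\eta$ at the outset so that $C\sqrt\eta\le1/4$ completes the proof. ∎

### 7.6. Proposition 1

There are $O(\ln T)$ passes. Their budgets are at least $\sqrt T$ and do not decrease within a patch. So Lemma 3 applies to all of them on an event $\mathcal H$ of overwhelming probability.

Put $\mathcal R_i(t)=\mathcal R(\vartheta_i,\bar\nu_i/t)$, with $\bar\nu_i$ from Lemma 3(a). Since $\mathcal R^{1/2}$ is 1-Lipschitz, parts (a)–(c) give, on $\mathcal H$,
$$\|\vartheta_{\rm out}-\vartheta_i\|\le(1+o(1))\mathcal R_i(t)^{1/2}+o(1)\|\vartheta_{\rm in}-\vartheta_i\|+3r.\tag{14}$$
Below, $r'$ denotes nonnegative random variables with $Er'^2=O(T^{-2\beta/k})$.

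At budget $2^{-l}t_0$ we have $\mathcal R_i\le2^l\mathcal R_i(t_0)$, and $r$ has root mean square $O(2^{l\beta/k}T^{-\beta/k})$. When (14) is iterated, the factors $o(1)^l$ dominate this geometric growth. The bounded initial error is multiplied by $o(1)^L$, which is eventually smaller than any negative power of $T$. So the input and the output of the last warm-up pass both have error at most $2\mathcal R_i(t_0)^{1/2}+r'$.

For $t_0\le t\le T$ we have $\mathcal R_i(t_0)\le(N/\eta)\mathcal R_i(t)$. Lemma 3(a) and (b), applied to the last warm-up pass, therefore give
$$\big|\mathcal R(\bar\vartheta,\nu_it_0/t)^{1/2}-\mathcal R_i(t)^{1/2}\big|\le o(1)\mathcal R_i(t)^{1/2}+r' .$$
Square, bounding the cross term by $2\mathcal R_i^{1/2}r'\le\delta\mathcal R_i+r'^2/\delta$, and apply Lemma 3(d) with $c_0=\eta/N$. Uniformly in $t$,
$$|\hat{\mathcal R}_i(\nu_it_0/t)+K_i-\mathcal R_i(t)|\le o(1)\mathcal R_i(t)+r'^2\ln T .$$
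The numbers $K_i$ do not affect the minimizer in stage 3. The chosen budgets thus minimize $\sum_iw_i\mathcal R_i(t_i)$ up to a factor $1+o(1)$ and a term $r'^2\ln T$. Applying (14) to the final pass gives
$$E\Big[\mathbf 1_{\mathcal H}\sum_iw_i\|\hat\vartheta_i-\vartheta_i\|^2\Big]\le(1+o(1))\min_{\mathcal T}\sum_iw_i\mathcal R_i(t_i)+O(T^{-2\beta/k}\ln T).\tag{15}$$

We now pass to the decision loss. By (4), every optimal decision is a candidate for large $T$. Once an optimal decision has entered the comparisons, the winner's opportunity cost can rise only through a wrong comparison, and then by the gap of that pair. The final cost is at most the sum of these gaps.

On the core of patch $i$ we have $\psi=1$. A comparison there can be wrong only if $v$ lies between $\theta(u)$ and $\hat\vartheta_i(u)/\kappa$. Also $|\Delta^T|\le(1+2\eta)\kappa|v-\theta|$. Integrating over $v$ and $u$ bounds the realized loss by
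$$(1+2\eta)\sum_iw_i\|\hat\vartheta_i-\vartheta_i\|^2 .$$
The loss is bounded off $\mathcal H$. Combine this with (15) and $\bar\nu_i\le(1+C\eta)\ell_i^ks_i^2$. ∎

### 7.7. Theorem 3

Choose $T\to\infty$, $\rho_T\to0$ and $f^T\in\mathcal N_{\rho_T}(f)$ along which $T^\gamma\varpi^{(T)}(f^T)\to\overline R$.

*Reduction to a local sequence.* The pilot uses $O(T^{5/8})$ runs. With overwhelming probability, all its sample means and standard deviations have errors at most $T^{-1/8}$.

A Bernstein polynomial is a binomial average of the grid values. It approximates a Lipschitz function to within $O(n_0^{-1/2})$. Its partial derivatives are binomial averages of difference quotients, so they converge uniformly for a $C^1$ function and are bounded by its $C^1$ norm. The sampling errors change them by at most $2n_0T^{-1/8}\to0$. Hence (4) holds with overwhelming probability, with a deterministic $o(1)$ in its second part.

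For each $T$, fix a pilot outcome satisfying these bounds whose conditional expected loss is at least $\varpi^{(T)}(f^T)-O(T^{-2})$. By Lemma 1, some listed atlas fits a neighborhood of $(f,\sigma)$. So the selected atlas eventually belongs to a fixed finite set. Passing to a subsequence on which it is constant gives a local sequence.

*The risk in one patch.* Let $\Omega_i$ grow like a power of $T$. In the variational form of $\mathcal R$, use $\lambda=1$ on $B_0$ and
$$\lambda=\Big(1-\min_{j\in B}(|\omega_j|/\Omega_i)^\beta\Big)_+$$
on every other block. The size of $B_0$ is polylogarithmic, and frequencies within a shell differ by a factor at most $1+\delta$. By (5),
$$\mathcal R(\vartheta_i,\nu)\le\Omega_i^{-2\beta}E_i+(1+o(1))\gamma D\ell_i^k\Omega_i^k\nu,\qquad E_i=\sum_{j\notin B_0}|\omega_j|^{2\beta}|\vartheta_{ij}|^2 .$$

*The risk in a group of patches.* Consider patches with $\sum E_i\le c_mQ'+o(1)$ and $\sum A_i\le A'$. Those with $w_i=0$ contribute nothing. Give the others at least $T'A_i/A'$ runs each, where $T'$ is a fixed fraction of $T$, and take $\Omega_i=\Omega w_i^{1/(2\beta)}$. Then
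$$\sum_iw_i\mathcal R(\vartheta_i,\ell_i^ks_i^2/t_i)\le(1+o(1))\big[c_mQ'\Omega^{-2\beta}+\gamma D\Omega^kA'^2/T'\big].$$
By the weighted arithmetic–geometric mean inequality, the minimum of the bracket over $\Omega$ is
$$\Gamma Q'^{\,1-\gamma}(A'^2/T')^\gamma.\tag{16}$$

Lemmas 1(c) and 2, with (A1) and (A2), allow these choices:

- For the main patches: $Q'=(1+C\eta)^mQ$, $A'=(1+C\eta)A$ and $T'=(1-4\eta-\sqrt\eta)T$.
- For the auxiliary patches: $Q'=C_0(1+C\eta)^mQ$, $A'=2\sqrt\eta\,A$ and $T'=\sqrt\eta\,T$.

The budgets $t_i=t_0+T'A_i/A'$ belong to $\mathcal T$. Since $m(1-\gamma)\le k$, the two values of (16) add up to at most
$$\big(1+C\sqrt\eta+C\eta^{\gamma/2}\big)R^*T^{-\gamma}.$$
Finally, $2\beta/k>\gamma\ge3/(d+2)$. Proposition 1 gives
$$\overline R\le\big(1+C\eta^{1/(d+2)}\big)R^*,$$
with $C$ depending only on $d$ and $|\chi|$. This proves the first claim, and Theorem 1 gives the second. ∎

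### 7.8. Proposition 2

*Upper bound.* A false selection requires a wrong comparison. In patch $i$, wrong comparisons occupy $p$-mass at most $2w_i\ell_i^{k/2}\|\hat\vartheta_i-\vartheta_i\|$. Reduce to a local sequence as in Section 7.7, where the right side of (15) was shown to be $O(T^{-\gamma})$. Only finitely many atlases can occur, so Cauchy–Schwarz gives $\overline R<\infty$.

*Lower bound.* Use the prior of Theorem 1, with $\varrho_0=1/2$ and $\eta$ small. By Step 2 of Lemma 4, on $\mathcal G$ the falsely selected contexts have $p$-mass at least
$$\sum_iw_i\int_{U'}\kappa|\hat z-z_0|\,du\ge\sum_iw_i\int_{U'}\big(|\hat G-G_0|-o(1)|G_0|\big)du .$$

The posterior law of $G_0(u)$ is normal. Its variance $V(u)$ is at most the prior variance, which is at most $c'T^{-\gamma}$ for a constant $c'$. Hence
$$E|\hat G(u)-G_0(u)|\ge\sqrt{2/\pi}\;E\sqrt{V(u)}\ge\sqrt{2/(\pi c')}\;T^{\gamma/2}EV(u).$$
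Step 3 of Lemma 4 and Section 7.4.2 give
$$\sum_iw_i\int_{U'}EV(u)\,du\ge\mathcal B-k\eta\mathcal V\ge c''T^{-\gamma}$$
for some $c''>0$. Neither $c'$ nor $c''$ depends on $\rho$. The term $o(1)|G_0|$ and the complement of $\mathcal G$ contribute $o(T^{-\gamma/2})$. Therefore $\underline R>0$. ∎
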